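# Cluster Robust Inference That Is Conservative to Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** With fixed regressors, a misspecified conditional mean inflates the cluster robust standard error, so it is usually regarded as harmless for coverage. This paper asks whether it remains harmless at the accuracy that asymptotic refinements promise. It does not: with $G$ clusters, the third-order interval of Gafarov and Ura (2026) can under-cover by order $G^{-1}$. For any $r$, we construct a nonrandomized interval that is exact up to $O(G^{-r})$ under correct specification and uniformly conservative up to $O(G^{-r})$ under misspecification. The scores may be skewed and non-identically distributed. For the sample mean, we show that an error of smaller order than $G^{-2}$ is attainable with exactly one smooth, scale-invariant centering, that of empirical likelihood. Efficient one-sided tests cannot improve on $G^{-1}$.

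**Keywords:** Cluster robust inference, Misspecification, Asymptotic refinement, Stein's method

**JEL Classification:** C12, C21

## 1 Introduction

Two arguments support cluster robust inference conditional on the regressors. If the regression is correctly specified, a refined critical value makes coverage very accurate. Gafarov and Ura (2026), GU below, give one in closed form with error $o(G^{-1})$. If the regression is misspecified, for instance because effects differ across clusters, the standard error is too large and inference on the best linear predictor is conservative (Abadie, Imbens and Zheng, 2014). Together, the arguments suggest that a refined interval never under-covers by more than its refined error.

In this paper, we ask whether that is true of GU's interval, and whether it can be made true of any interval. The difficulty lies between the two arguments. A misspecification may inflate the standard error by very little, or not at all, and still disturb the higher-order terms.

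We first show that GU's interval can lose its refinement entirely. A different studentization gives a closed-form interval with error $O(G^{-2})$. Our main result goes further: in a general clustered regression, error $O(G^{-r})$ is attainable for every $r$, with no symmetry in the errors or the design. The interval must be moved off the OLS estimate, and for the sample mean we determine the only shift that works. Symmetric and equal-tailed intervals cannot pass $G^{-2}$, however often their critical values are corrected. One-sided tests cannot pass $G^{-1}$.

These limits have no counterpart for i.i.d. data with enough moments and smoothness. There, repeated inversion of an Edgeworth expansion (Hall, 1983) or bootstrap iteration (Hall and Martin, 1988) gives any order for all of these procedures. Hall and Jing (1995) study uniform coverage bounds in that setting. Liu (1988), Djogbenou, MacKinnon and Nielsen (2019) and GU obtain refinements for non-identical distributions when every score has mean zero. Kline and Santos (2012) study the wild bootstrap under misspecification with random regressors, where the scores again have mean zero.

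Work on scores with unequal means is mostly first-order; see Liu and Singh (1995), Wu and Ding (2021) and Yap (2026). For a fixed departure from the least favorable model, first-order slack eventually dominates every higher-order term, as in the discussion of the causal bootstrap by Imbens and Menzel (2021). Our bounds are uniform, and the worst departures shrink with $G$. The closest result in spirit is Hoeffding's (1956) theorem that unequal success probabilities make binomial inference conservative. Theorem 3 is a nonparametric analog, up to any power of $G$.

Several tools are borrowed. Projecting scores on fixed covariates before estimating their variance follows Fogarty (2018). The subset representation of least squares goes back to Jacobi (see Wu, 1986). Iterating a Stein equation follows Barbour (1986), and our smoothing lemma uses the splitting method of Bally and Caramellino (2016).

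Section 2 states the results. Section 3 works through two designs, and Section 4 concludes. The theorems are proved in the appendix.

## 2 Refinement with a Misspecified Conditional Mean

### 2.1 The Setup

The $N_g\times k$ matrices $X_1,\ldots,X_G$ are fixed, and the outcome vectors $Y_1,\ldots,Y_G$ are independent. Define

$$\Pi=\Big(\frac1G\sum_gX_g'X_g\Big)^{-1},\qquad \beta=\frac1G\sum_g\Pi X_g'E[Y_g],\qquad u_g=Y_g-X_g\beta .$$

The parameter of interest is $\vartheta=\lambda'\beta$, and the null hypothesis is $H_0:\vartheta=c_0$. The model is *correctly specified* if $E[u_g]=0$ for every $g$. Fix $\alpha\in(0,1/2)$, and let $z=\Phi^{-1}(1-\alpha/2)$ and $z_1=\Phi^{-1}(1-\alpha)$. Put

$$y_g=\lambda'\Pi X_g'Y_g,\qquad \varepsilon_g=y_g-E[y_g],\qquad w_g=X_g'X_g\Pi\lambda,\qquad \sigma^2=\frac1G\sum_gE[\varepsilon_g^2].$$

The OLS estimate $\lambda'\hat\beta$ is the average $\bar y$. The usual statistic is $t=\sqrt G(\bar y-c_0)/\hat\sigma$, where $\hat\sigma^2=G^{-1}\sum_g(y_g-w_g'\hat\beta)^2$.

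We recall GU's correction. Under correct specification and $H_0$,

$$t=\sqrt G\,W_1(1-W_2'\Gamma W_2+W_3)^{-1/2},\tag{1}$$

where $W_i=G^{-1}\sum_g\omega_{ig}$, $\omega_{1g}=\lambda'\Pi X_g'u_g/\sigma$, $\omega_{3g}=\omega_{1g}^2-E[\omega_{1g}^2]$, and

$$\omega_{2g}=\begin{pmatrix}\Pi X_g'u_g/\sigma\\ w_g\omega_{1g}\end{pmatrix},\qquad \Gamma=\begin{pmatrix}-G^{-1}\sum_gw_gw_g'&I_k\\ I_k&0\end{pmatrix}.$$

Let $\mu_{1,2},a_1,\gamma,\kappa$ be the average expectations of $\omega_{1g}\omega_{2g}$, $\omega_{2g}'\Gamma\omega_{2g}$, $\omega_{1g}^3$, $\omega_{1g}^4$, and let $a_2=\mu_{1,2}'\Gamma\mu_{1,2}$. GU's Lemmas A.9–A.10 compute the formal second Edgeworth polynomial of (1). After collecting terms, it equals $-xq(x)$, where

$$q(x)=\frac{a_1}2+\frac{a_2}2(x^2-1)+\frac{\gamma^2}{18}(x^4+2x^2-3)-\frac{\kappa}{12}(x^2-3).\tag{2}$$

That calculation applies to any centered $\omega_{2g}$ with bounded moments and any bounded symmetric $\Gamma$. GU's critical value is $\widehat{cv}=z(1+\hat q/G)$, where $\hat q$ is the sample analog of $q(z)$ based on $\hat\sigma$ and the OLS residuals. It rests on the expansion

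$$Pr(|t|\le x)=2\Phi(x)-1-2G^{-1}xq(x)\phi(x)+o(G^{-1}),\quad\text{uniformly near }z.\tag{3}$$

Our procedures use an auxiliary regression of $y_g$ on $(1,w_g')$. Let $v_g\in\mathbb R^d$, $d\le k+1$, be regressors with the same span, with first entry one and $G^{-1}\sum_gv_gv_g'=I_d$. Let $e_g$ be the residuals from regressing $y_g$ on $v_g$, and let $m_g$ be those from regressing $E[y_g]$ on $v_g$. Define

$$Z=\sqrt G(\bar y-\vartheta),\qquad V=\frac1G\sum_ge_g^2,\qquad \tilde t=\frac Z{\sqrt V},\qquad \delta^2=\frac1G\sum_gm_g^2 .$$

We always have $V\le\hat\sigma^2$. The number $\delta$ measures misspecification and is zero in a correctly specified model. A *residual moment* is an average $G^{-1}\sum_gv_g^{\mathbf i}e_g^j$, where $\mathbf i$ is a multi-index. We write $M$ for a finite list of residual moments that includes $V$.

**Assumption 1.** $\|v_g\|\le K$, $|m_g|\le K$, $\sigma^2\ge1/K$, and $E|\varepsilon_g|^j\le K_j$ for all $g$ and $j$.

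**Assumption 2.** For at least $G/K$ clusters, the law of $\varepsilon_g$ dominates $1/K$ times Lebesgue measure on some interval of length $1/K$.

Let $\mathcal P$ be the class of models satisfying these assumptions with given constants, and let $\mathcal P^0$ be its correctly specified part. We measure the error of a possibly randomized test $\psi$ by

$$\Delta_G(\psi)=\max\Big\{\sup_{\mathcal P,\,H_0}(E[\psi]-\alpha),\ \sup_{\mathcal P^0,\,H_0}(\alpha-E[\psi])\Big\}.$$

Over-rejection always counts, while under-rejection counts only under correct specification.

### 2.2 Main Results

Our first result concerns misspecification that leaves the $t$-statistic unchanged.

**Theorem 1.** *Take a correctly specified model satisfying $H_0$ and (3), in which $\Pi$, $1/\sigma$, $X_g'X_g$ and each moment of $X_g'u_g$ are uniformly bounded. Add nonrandom vectors $r_g$ to the outcomes. Suppose that $n_g=\Pi X_g'r_g$ is bounded, $\sum_gn_g=0$, and $\lambda'n_g=0$ for every $g$. Then $H_0$ still holds, $\delta=0$, and*

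$$Pr(|t|\le\widehat{cv})=1-\alpha-\frac{z\phi(z)\Lambda}{G}+o(G^{-1}),\qquad \Lambda=\frac1{G^2\sigma^2}\sum_{g,h}(w_h'n_g)^2 .$$

*Proof.* See Appendix A.2.

Section 3.1 shows that $\Lambda$ can be arbitrarily large. The auxiliary regression removes the problem. Let $\tilde q$ be $q(z)$ evaluated at

$$\tilde a_1=\frac{\sum_g\|v_g\|^2e_g^2}{GV},\qquad \tilde a_2=\Big\|\frac{\sum_gv_ge_g^2}{GV}\Big\|^2,\qquad \tilde\gamma=\frac{\sum_ge_g^3}{GV^{3/2}},\qquad \tilde\kappa=\frac{\sum_ge_g^4}{GV^2}.$$

**Theorem 2.** *There are $c,C>0$ such that, uniformly over $\mathcal P$ and for large $G$,*

$$c\delta^2-CG^{-2}\le Pr\big(|\tilde t|\le z(1+\tilde q/G)\big)-(1-\alpha)\le C\delta^2+CG^{-2}.$$

*The same bounds hold for the one-sided event $\tilde t\le z_1-\tilde\gamma(2z_1^2+1)/(6\sqrt G)$, with $G^{-1}$ in place of $G^{-2}$.*

*Proof.* See Appendix A.3.

Here misspecification raises two-sided coverage by order $\delta^2$, but can lower it by order $\delta/G$. The two effects balance at $\delta\asymp G^{-1}$. Our main theorem eliminates the term linear in $\delta$, to every order.

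**Theorem 3.** *For every $r\ge1$, there are smooth functions $c_\pm(M)$ of finitely many residual moments, converging to $z$ and not depending on the constants in Assumptions 1–2, with the following property. The interval*

$$I_r=\Big[\bar y-c_+(M)\sqrt{V/G},\ \ \bar y+c_-(M)\sqrt{V/G}\Big]$$

*satisfies, for some $c,C>0$, uniformly over $\mathcal P$ and for large $G$,*

$$c\delta^2-CG^{-r}\le Pr(\vartheta\in I_r)-(1-\alpha)\le C\delta^2+CG^{-r}.$$

*Proof.* See Appendix A.4.

The endpoints come from a finite recursion and require no resampling. The recursion writes a smoothed rejection indicator, minus $\alpha$, as a sum of products. Each product contains two independent factors whose means are linear in $m$. Its expectation is therefore quadratic in the misspecification, and we can determine the sign of the total.

**Remark 1.** We use Assumption 2 in place of the density condition in GU's Theorem 3. Their condition requires $(\omega_{1g}-c)^2$ to have a bounded density for every $c$. This fails at any Lebesgue point $c$ where the density of $\omega_{1g}$ is positive.

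### 2.3 Necessary Conditions for the Accuracy in Theorem 3

We now take the mean design, $N_g=1$ and $X_g=1$, where $t=\tilde t$ under $H_0$. Let $\zeta(M)$ be a fixed smooth function that is invariant to rescaling the data by a positive constant. A test $\psi$ has *centering* $\zeta$ if, for some $a>1/2$,

$$\sup_{\mathcal P^0,\,H_0}E\big|\psi-1\{|t+G^{-1/2}\zeta(M)|>z\}\big|=O(G^{-a}).$$

This fixes the $G^{-1/2}$ term of the critical values and leaves all later corrections free. The symmetric tests of Theorems 1 and 2 have centering zero.

**Theorem 4.** *Consider the mean design, with the constants defining $\mathcal P$ sufficiently large.*

*(i) Let $\theta\in(1,2)$. If $E|\psi-1\{t>z_1\}|\to0$ uniformly over $\mathcal P^0$ under $H_0$, then*

$$\liminf_G\,G\,\Delta_G(\psi)\ge\frac{\phi(z_1)(\theta-1)}{16z_1}.$$

*(ii) Suppose $\psi$ has centering $\zeta$, and $\zeta\ne z^2\gamma/3$ at some nondegenerate distribution with skewness $\gamma$. Then $\liminf_G G^2\Delta_G(\psi)>0$. If $\zeta=\nu\tilde\gamma$, then for any given $\gamma_0$ and sufficiently large constants,*

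$$\liminf_G\,G^2\Delta_G(\psi)\ge\tfrac12z\phi(z)\gamma_0^2\,(\nu-z^2/3)^2 .$$

*(iii) The test based on $I_r$ has centering $z^2\tilde\gamma/3$ and $\Delta_G=O(G^{-r})$.*

*Proof.* See Appendix A.5.

Thus one centering permits every order of accuracy, and all others stop at $G^{-2}$. The proof shows that the term linear in $\delta$ appears whenever the slope of the power function at the null varies with the error distribution. A two-sided test can have slope zero at every distribution. An efficient one-sided test has slope $\phi(z_1)/\sigma$, which necessarily varies.

**Remark 2.** In the models behind part (i), $\theta=G^{-1}\sum_g(E[\varepsilon_g^2]/\sigma^2)^2$. This parameter appears in GU's Lemma A.7 and cancels from their expansion. Under misspecification, it returns in the lower bound.

## 3 Examples

The calculations in this section are analytical. We have not run simulations.

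### 3.1 Design with Three Doses

Let $G=3n$ with $n$ even, and let $X_g=(1,x_g)$, with $n$ clusters at each dose $x_g\in\{-1,0,1\}$. The parameter is the slope. Outcomes are $N(0,1)$ at doses $\pm1$. At dose zero they equal $as_g$, with signs $s_g=\pm1$. The slope is zero for every sign pattern.

Let $\bar Y_-,\bar Y_0,\bar Y_+$ be the group means. Direct calculation gives $t=N/\sqrt R$, where

$$R=\frac{\chi^2_{2n-2}}{2n}+\Big(\frac{\bar Y_++\bar Y_-}6-\frac{\bar Y_0}3\Big)^2,$$

and the standard normal $N$ and the two summands are independent. Expanding $E[2\Phi(x\sqrt R)-1]$ around $R=1$ gives, whenever the signs are balanced or i.i.d. fair,

$$Pr(|t|\le x)=2\Phi(x)-1-\frac{x\phi(x)}G\Big(\frac{43}{12}+\frac{3x^2}4-\frac{G\,E[\bar Y_0^2]}9\Big)+o(G^{-1}).\tag{4}$$

When $a=0$, this is (3) with $(a_1,a_2,\gamma,\kappa)=(17/6,3/2,0,9/2)$. Fixed signs that sum to zero therefore satisfy Theorem 1, with $\Lambda=a^2/3$. At the 5% level, the corrected interval covers less often than the normal interval for large $G$ once $a^2\ge20$. The interval in Theorem 2 has error $O(G^{-2})$ for every $a$.

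A better estimate of the quantile of $|t|$ would not help. With i.i.d. fair signs, the model is correctly specified. Suppose that in this model a critical value $\hat c$ satisfies $Pr(|\hat c-c_G|>\eta/G)=o(G^{-3/2})$ for every $\eta>0$ and some constants $c_G\to z$. The signs balance with probability of order $G^{-1/2}$, so the same probability is $o(G^{-1})$ given balance. By (4), coverage for some balanced pattern is then lower than coverage with random signs by at least $z\phi(z)a^2/(3G)+o(G^{-1})$.

### 3.2 Design with Skewed Errors

In the mean design, the usual expansions of common intervals give centerings $\nu\tilde\gamma$ (Hall, 1992; DiCiccio, Hall and Romano, 1991). The table evaluates Theorem 4(ii) at $\alpha=0.05$, with cluster skewness $\pm2$.

| Interval | $\nu$ | Lower bound on $\liminf G^2\Delta_G$ |
|---|---|---|
| Symmetric | $0$ | 0.375 |
| Shortest percentile-$t$ | $(2z^2-3)/6$ | 0.057 |
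| Equal-tailed | $(2z^2+1)/6$ | 0.006 |
| Empirical likelihood | $z^2/3$ | 0 |

The last row concerns the centering only. The empirical likelihood interval itself lacks the later corrections in Theorem 3.

## 4 Conclusion

Refinement under correct specification and first-order conservativeness under misspecification do not combine automatically. They can be combined to every order for two-sided inference, by projecting the scores and recentering the interval. They cannot be combined beyond $G^{-1}$ for efficient one-sided inference. Our results assume bounded moments of all orders and auxiliary leverages of order $G^{-1}$. The constants in Theorem 3 depend on $r$, so the theorem does not select $r$ for a given sample.

## Appendix A: Proofs

### A.1 Notation and Preliminary Lemmas

Write $\tilde y_g=m_g+\varepsilon_g$. Since $\sum_gv_gm_g=0$,

$$Z=G^{-1/2}\sum_g\varepsilon_g=G^{-1/2}\sum_g\tilde y_g,\qquad e_g=\tilde y_g-v_g'\,G^{-1}\sum_hv_h\varepsilon_h .$$

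We enlarge the finite list $M$ when needed. Let $\bar M$ be the corresponding list of $G^{-1}\sum_gv_g^{\mathbf i}E[\tilde y_g^j]$. In particular, $\bar V=\sigma^2+\delta^2$. Put $\rho=\sqrt{\bar V}/\sigma$.

An event is *overwhelming* if its complement has probability $O(G^{-n})$ for every $n$. We write $U=O_*(a_G)$ if, on some overwhelming event, every $L^p$ norm of $U$ is $O(a_G)$. Bounds are uniform over $\mathcal P$ and over cluster indices. By Rosenthal's inequality, $Z=O_*(1)$, and both $e_g-\tilde y_g$ and $M-\bar M$ are $O_*(G^{-1/2})$. Hence $M$ lies in a fixed compact subset of $\{V>0\}$ on an overwhelming event.

Treat $Z$ and the entries of $M$ as free variables. Let $\mathcal S^s$ be the class of sequences of smooth functions of $(Z,M)$ whose derivatives of each order $n\ge0$ are bounded by

$$C\,G^{n/20-s}(1+|Z|)^C$$

for $M$ in any compact subset of $\{V>0\}$ and large $G$. The constant may depend on $n$ and on the compact set. Exponents add under multiplication, and differentiation lowers the exponent by $1/20$.

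**Lemma A.1.** *Let $T=Zf_1(M)+f_2(M)$, where $f_1,f_2\in\mathcal S^0$ and $|f_1|$ is bounded away from zero on compact sets. There is a random weight $\chi\in[0,1]$, equal to one on an overwhelming event, such that $|E[\chi e^{i\omega T}]|\le C_n(1+|\omega|)^{-n}$ for every $n$. Thus the law of $T$, weighted by $\chi$, has a density whose derivatives of each order are uniformly bounded.*

*Proof.* Let $p$ be a suitably rescaled density proportional to $\exp(-1/(1-x^2))$ on $(-1,1)$. By Assumption 2, at least $G/K$ of the $\varepsilon_g$ can be generated by drawing from a translate of $p$ with a fixed positive probability, and from another law otherwise. Let $I$ index the draws from translates of $p$. For small $c$, the event $|I|\ge cG$ is overwhelming. Condition on $I$ and on the other errors. Let $Q$ be the product density of $(\varepsilon_g)_{g\in I}$, and let $D=G^{-1/2}\sum_{g\in I}\partial/\partial\varepsilon_g$.

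The ratio $D^nQ/Q$ is $G^{-n/2}$ times a sum of products of independent, centered, square-integrable factors $p^{(j)}/p$. Two products are orthogonal unless they involve the same set of indices, and there are $O(G^n)$ such pairs. Therefore

$$E[(D^nQ/Q)^2]\le C_n.\tag{A.1}$$

Include in $M$ an even moment $G^{-1}\sum_ge_g^{2J}$ of maximal order. For a smooth cutoff $\chi_0$ supported in $[-1,1]$ and equal to one near zero, set

$$\chi=1\{|I|\ge cG\}\,\chi_0(G^{-1/10}Z)\,\chi_0(\|M-\bar M\|^2/c).$$

We have $DZ=|I|/G$, and each $De_g$ is a constant of order $G^{-1/2}$. On the support of $\chi$, it follows that $D^nM=O(G^{-n/2})$ and $DT=f_1|I|/G+O(G^{-7/20})$. Moreover, $D^nT$ and $D^n\chi$ are bounded there for $n\ge1$. Now integrate by parts $n$ times, using $e^{i\omega T}=(i\omega DT)^{-1}De^{i\omega T}$, and apply (A.1). ∎

**Lemma A.2.** *(a) Let $\zeta$ be smooth, $|\tau|\le1$, and $u=x-\tau/\sigma$. Let $\gamma=G^{-1}\sum_gE[\varepsilon_g^3]/\sigma^3$. Uniformly for bounded $x$,*

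$$\begin{aligned}Pr\Big(\frac{Z+\tau}{\sqrt V}+\frac{\zeta(M)}{\sqrt G}\le x\Big)={}&\Phi\Big(\rho x-\frac\tau\sigma\Big)+\frac{\phi(u)}{\sqrt G}\Big\{\gamma\Big(\frac{xu}2-\frac{u^2-1}6\Big)-\zeta(\bar M)\Big\}\\&+O(\delta G^{-1/2}+G^{-1}).\end{aligned}$$

*(b) $Pr(|\tilde t|\le z(1+\tilde q/G))=2\Phi(\rho z)-1+O(\delta G^{-1}+G^{-2})$.*

*Proof.* Let $T$ be the statistic in (a), or $\tilde t/(1+\tilde q/G)$ with $\tau=0$. Let $U_g$ stack $\varepsilon_g$ and the centered variables $v_g^{\mathbf i}\tilde y_g^j$, and let $S=G^{-1/2}\sum_gU_g$. The list $M$ is a polynomial in the averages of $v_g^{\mathbf i}\tilde y_g^j$, and equals $\bar M$ at $S=0$. Taylor's theorem gives polynomials $p_j$ with bounded coefficients such that

$$T=\sum_{j=0}^4G^{-j/2}p_j(S)+O_*(G^{-5/2}),\qquad p_0(S)=(S_1+\tau)/\sqrt{\bar V}.$$

Expand $\exp(i\omega(T-p_0))$ in powers of $G^{-1/2}$. Each resulting expectation of a monomial in $S$ times $e^{i\omega p_0}$ is, up to a constant, a derivative of the characteristic function of $S$. For $|\omega|\le G^\eta$ with $\eta$ small, that function and its derivatives have their usual cumulant expansions. These do not require the covariance of $S$ to be invertible. We obtain

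$$E[\chi e^{i\omega T}]=e^{i\omega\tau/\sqrt{\bar V}-\omega^2/(2\rho^2)}\Big(1+\sum_{j=1}^4G^{-j/2}P_j(i\omega)\Big)+O\big(G^{-5/2}(1+|\omega|)^C\big),$$

where the $P_j$ are the formal Edgeworth polynomials and $C$ does not depend on $\eta$. Lemma A.1 controls $|\omega|>G^\eta$, and $|T|\le G^\eta$ on an overwhelming event. For small $\eta$, Fourier inversion therefore validates the formal expansion of the distribution function with error $O(G^{-2})$.

The coefficients of $P_j$ are smooth functions of $\bar M$ and the average cumulants of $U_g$. Replacing $m$ by zero changes them by $O(G^{-1}\sum_g|m_g|)=O(\delta)$. It remains to identify them at $m=0$.

For (a), $p_1=\zeta(\bar M)-p_0W/(2\sigma^2)$, where $W=G^{-1/2}\sum_g(\varepsilon_g^2-E[\varepsilon_g^2])$. Under the Gaussian law with the covariance of $S$, the mean of $p_1$ given $p_0=x$ is $\zeta(\bar M)-\gamma xu/2$. Multiplying by $-\phi(u)$ and adding the skewness term $-\gamma(u^2-1)\phi(u)/6$ proves (a).

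For (b), $p_j$ has the parity of $j+1$, so $P_j$ has the parity of $j$. The terms $j=1,3$ therefore integrate to zero over $[-z,z]$, for every $m$. At $m=0$, the statistic $\tilde t$ has the form (1), with $\omega_{1g}=\varepsilon_g/\sigma$, $\omega_{2g}=v_g\omega_{1g}$ and $\Gamma=I_d$. Its $G^{-1}$ term is $-xq(x)\phi(x)$. Dividing by $1+\tilde q/G$ adds $xq(z)\phi(x)$, and the sum vanishes at $x=\pm z$. ∎

### A.2 Proof of Theorem 1

The perturbation changes none of $\beta$, $\hat\beta$ and $y_g$. Hence $\delta$, $\hat\sigma$, $t$ and $\hat\omega_{1g}$ are unchanged. The vector $\hat\omega_{2g}$ increases by $(n_g',0')'/\hat\sigma$.

In the unperturbed model, any average of the $X_g'\hat u_g$ with bounded nonrandom weights is $O_*(G^{-1/2})$. Thus $\hat\mu_{1,2}$ changes by $O_*(G^{-1/2})$, and $\hat a_1$ changes by $-\Lambda+O_*(G^{-1/2})$. The unperturbed $\hat q$ equals $q(z)+O_*(G^{-1/2})$. By (2),

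$$\widehat{cv}=z+G^{-1}z\{q(z)-\Lambda/2\}+O_*(G^{-3/2}).$$

On an overwhelming event, the remainder is at most $G^{-5/4}$. Apply (3) at the resulting upper and lower bounds on $\widehat{cv}$. ∎

### A.3 Proof of Theorem 2

Since $\rho^2=1+\delta^2/\sigma^2$ is bounded, $\Phi(\rho z)-\Phi(z)\asymp\delta^2$. Lemma A.2(b) and the inequality $\delta/G\le\eta\delta^2+(4\eta)^{-1}G^{-2}$, with $\eta$ small, give the first claim. For the second, use Lemma A.2(a) with $\tau=0$, $x=z_1$ and $\zeta=\tilde\gamma(2z_1^2+1)/6$. The expression in braces is $O(\delta)$, and the same argument applies. ∎

### A.4 Proof of Theorem 3

Below, $B$ and $B'$ range over the $d$-element subsets of $\{1,\ldots,G\}$. Let $v_B$ be the matrix with rows $v_g'$, $g\in B$. For $f\in\mathbb R^G$, let $v_B[f]$ be that matrix with its first column replaced by $(f_g)_{g\in B}$. Define

$$\xi_B(f)=G^{1/2-d}\det(v_B)\det(v_B[f]),\qquad \xi_B=\xi_B(\tilde y),\qquad \mu_B=E[\xi_B]=\xi_B(m).$$

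By the Cauchy–Binet formula and Cramer's rule, $\sum_{B\subset I}\xi_B(f)$ equals $G^{1/2-d}\det(\sum_{g\in I}v_gv_g')$ times the first coefficient in the regression of $f$ on $v$ over $I$. Apply this to the full sample and to the sample without $g$. The deletion formula for least squares gives

$$\sum_B\xi_B=Z,\quad \sum_{B\ni g}\xi_B=\frac{e_g}{\sqrt G}+\frac{\|v_g\|^2Z}G,\quad \sum_B\mu_B=0,\quad \sum_{B\ni g}\mu_B=\frac{m_g}{\sqrt G}.\tag{A.2}$$

The map $\xi_B(\cdot)$ annihilates the nonconstant regressors. Hence $\xi_B$ can be computed with $e_g+Z/\sqrt G$ in place of $\tilde y_g$.

For a set $A$ of at most $2d$ indices, regress $\tilde y$ on $v$ without the clusters in $A$. Let $Z^A$ be $\sqrt G$ times the first coefficient, and let $M^A$ be the residual moments, still with divisor $G$. For $H\in\mathcal S^0$, define

$$\mathcal TH=\sum_{B\cap B'=\emptyset}\xi_B\,\xi_{B'}\,H(Z^{B\cup B'},M^{B\cup B'}).$$

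In this sum we clip $H$ to $[-G,G]$ and set it to zero where it is undefined. This has no effect on an overwhelming event. The three factors in each summand are independent. Finally, let $\mathcal L=Z-V\partial_Z$.

**Lemma A.3.** *If $H\in\mathcal S^s$ with $s\ge0$, then $\mathcal TH=\mathcal L^2H+R+O_*(G^{-r})$ for some $R\in\mathcal S^{s+7/20}$.*

*Proof.* Deleting $A$ subtracts $(GI_d-\sum_{g\in A}v_gv_g')^{-1}\sum_{g\in A}v_ge_g$ from the coefficient vector. Expand the inverse in powers of $G^{-1}$, and put $x_A=G^{-1/2}\sum_{g\in A}e_g$. Then $Z^A-Z$ has leading term $-x_A$ and next term of order $G^{-3/2}$. The leading term of $M^A-M$ has order $G^{-1}$ and is additive over $g\in A$. For $A=B\cup B'$, Taylor's theorem gives

$$H(Z^A,M^A)=H+\ell_B+\ell_{B'}+H_{ZZ}x_Bx_{B'}+\sum_{j=3}^JG^{-j/2}D_{j,A}H+O_*(G^{-r-1})\tag{A.3}$$

for sufficiently large $J$. Here

$$\ell_B=-H_Zx_B+\tfrac12H_{ZZ}x_B^2+G^{-1}\sum_{g\in B}D_gH,$$

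$D_g$ is a first-order operator in $M$, and $D_{j,A}$ has order at most $j$. Their coefficients are polynomials in $M$ and the deleted $(v_g,e_g)$. Since $\sum_B|\xi_B|=O_*(\sqrt G)$, the remainder contributes $O_*(G^{-r})$ to $\mathcal TH$.

Let $\mathsf p$ denote a generic polynomial in $(Z,M,G^{-1/2})$. Consider any polynomial in $(v_g,e_g)$ at $n$ distinct indices. By inclusion–exclusion, its sum over those indices has the form $G^n\mathsf p$. Consequently, a sum of $\xi_B$ times such a polynomial is $G^{1/2}\mathsf p$. A sum of $\xi_B\xi_{B'}$ times such a polynomial, over $|B\cap B'|=i$, is $G^{1-i}\mathsf p$. The $j$th term of (A.3) thus contributes an element of $\mathcal S^{s+j/2-1-j/20}\subset\mathcal S^{s+7/20}$.

Sum the first four terms of (A.3) over all pairs, including overlapping ones. By (A.2), $\sum_B\xi_Bx_B=V+G^{-1/2}\mathsf p$. The total is therefore $Z^2H-2ZVH_Z+V^2H_{ZZ}$, modulo $\mathcal S^{s+7/20}$. For the overlapping pairs,

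$$\sum_{B\cap B'\neq\emptyset}\xi_B\xi_{B'}=\sum_g\Big(\sum_{B\ni g}\xi_B\Big)^2-\sum_{i\ge2}(i-1)\sum_{|B\cap B'|=i}\xi_B\xi_{B'}=V+G^{-1/2}\mathsf p.\tag{A.4}$$

They contribute $VH$ modulo $\mathcal S^{s+7/20}$, because the other three terms carry an additional factor $G^{-1/2}$. Subtracting gives $(Z^2-V)H-2ZVH_Z+V^2H_{ZZ}=\mathcal L^2H$. ∎

**Lemma A.4.** *If $H\in\mathcal S^0$, then*

$$E[\mathcal TH]=-\delta^2E[H]+\delta^4E[H_{ZZ}]+O(\delta^2G^{-7/20}),$$

*where the expectations on the right are taken over an overwhelming event on which $M$ stays in a compact subset of $\{V>0\}$.*

*Proof.* By independence, $E[\mathcal TH]=\sum_{B\cap B'=\emptyset}\mu_B\mu_{B'}E[H(Z^A,M^A)]$.

For $g\ne h$, we have $E[H_{ZZ}e_ge_h]=m_gm_hE[H_{ZZ}]+O(G^{-7/20})$. To see this, replace $e_ge_h$ by $\tilde y_g\tilde y_h$, and replace $H_{ZZ}$ by its clipped value with $g$ and $h$ deleted. Both replacements cost $O_*(G^{-7/20})$, and the resulting three factors are independent. With $\bar x_B=G^{-1/2}\sum_{g\in B}m_g$, equation (A.3) now gives

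$$E[H(Z^A,M^A)]=E[H]+E[\ell_B]+E[\ell_{B'}]+E[H_{ZZ}]\bar x_B\bar x_{B'}+O(G^{-27/20}).$$

From $|\mu_B|\le CG^{1/2-d}\sum_{g\in B}|m_g|$ and the Cauchy–Schwarz inequality,

$$\sum_{|B\cap B'|=i}|\mu_B\mu_{B'}|\le C\delta^2G^{1-i}.\tag{A.5}$$

The remainder therefore contributes $O(\delta^2G^{-7/20})$. By (A.2), the four main terms, summed over all pairs, give exactly $\delta^4E[H_{ZZ}]$.

It remains to subtract the overlapping pairs. The first equality in (A.4), together with (A.2) and (A.5), shows that their weights $\mu_B\mu_{B'}$ sum to $\delta^2+O(\delta^2/G)$. Also, $E[\ell_B]$ and $E[H_{ZZ}]\bar x_B\bar x_{B'}$ are $O(G^{-9/20})$. These pairs thus contribute $\delta^2E[H]+O(\delta^2G^{-9/20})$. ∎

Call $R$ *orthogonal* if $\int x^iR(\sqrt Vx,M)\phi(x)\,dx=0$ for $i=0,1$ and every $M$.

**Lemma A.5.** *If $R\in\mathcal S^s$ is orthogonal, then $R=\mathcal L^2H$ for some $H\in\mathcal S^s$.*

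*Proof.* In the variable $x=Z/\sqrt V$, we have $\mathcal L^2H=V(H\phi)''/\phi$. A solution is

$$H=\frac1V\int_0^\infty uR\big(\sqrt V(x\pm u),M\big)\,e^{\mp xu-u^2/2}\,du .$$

By orthogonality, the two choices of sign give the same function. To bound its derivatives, differentiate under the integral, using the upper sign for $x\ge0$ and the lower sign for $x<0$. ∎

*Proof of Theorem 3.* **Step 1: the initial approximation.** Let $b=G^{-1/20}$. Choose a smooth $F$, equal to zero near $-\infty$, whose derivative has compact support, integral one, and vanishing moments of orders $1,\ldots,\lceil20r\rceil$. Define

$$\Psi_c=F\big((\tilde t-c_+)/b\big)+F\big((-\tilde t-c_-)/b\big).$$

At $c_\pm=z$, this is an even function of $\tilde t$ with standard normal mean $\alpha_G=\alpha+O(G^{-r})$. Thus $R_0=\Psi_z-\alpha_G\in\mathcal S^0$ is orthogonal. Lemma A.5 gives $R_0=\mathcal L^2H_0$, with $H_0=h_G(\tilde t)/V$.

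The integral formula shows that $h_G$ is even and converges uniformly to a bounded continuous function $h$. The equation $(h_G\phi)''=R_0\phi$, with $R_0$ bounded, gives $|h_G''(x)|\le C(1+x^2)$. Integrating by parts twice,

$$\int h\phi=\tfrac12\int x^2(1\{|x|>z\}-\alpha)\phi(x)\,dx=z\phi(z)>0.\tag{A.6}$$

**Step 2: the recursion.** We claim that for each $s=7/20+n/4$, $n\ge0$, there are

$$c_\pm(M)\in z+\mathcal S^{7/20},\qquad H\in H_0+\mathcal S^{6/20},\qquad R\in\mathcal S^s$$

such that

$$\Psi_c-\alpha=\mathcal TH+R+O_*(G^{-r}).\tag{A.7}$$

For $n=0$, take $c_\pm=z$ and $H=H_0$, and use Lemma A.3.

Suppose (A.7) holds at $s$. Put $F_\pm(x)=b^{-1}F'((\pm x-z)/b)$, so that $F_\pm(\tilde t)\in\mathcal S^{-1/20}$. Since $\int x^iF_\pm\phi=(\pm z)^i\phi(z)+O(G^{-r})$, a nonsingular $2\times2$ linear system determines $u_\pm(M)\in\mathcal S^s$ for which

$$R^\circ=R-u_+F_+(\tilde t)-u_-F_-(\tilde t)\in\mathcal S^{s-1/20}$$

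is orthogonal. Replace $c_\pm$ by $c_\pm+u_\pm$. Applying the fundamental theorem of calculus twice gives

$$\Psi_{c+u}-\Psi_c+u_+F_++u_-F_-\in\mathcal S^{s+7/20-2/20}=\mathcal S^{s+1/4}.$$

Indeed, each term is an integral of $u_\pm$, times an element of $\mathcal S^{7/20}$, times $b^{-2}F''$ at an intermediate point. By Lemmas A.5 and A.3, there is $H^\circ\in\mathcal S^{s-1/20}$ such that $R^\circ-\mathcal TH^\circ$ is an element of $\mathcal S^{s+6/20}$ plus $O_*(G^{-r})$. Replacing $H$ by $H+H^\circ$ proves (A.7) at $s+1/4$.

Stop when $s\ge r$. Only finitely many residual moments have been used, and the constants defining $\mathcal P$ have not entered the construction.

**Step 3: removing the smoothing.** Lemma A.1 applies to $T=\pm\tilde t-c_\pm(M)$. We have

$$E[\chi F(T/b)]=\int F'(x)\,E[\chi1\{T>bx\}]\,dx=Pr(T>0)+O(G^{-r}),$$

by Taylor's theorem and the vanishing moments of $F'$. On an overwhelming event, $c_\pm>0$ and the two rejection regions are disjoint. Both $\Psi_c$ and $\mathcal TH$ have polynomially bounded $L^2$ norms, so we may take expectations in (A.7). Lemma A.4 yields

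$$Pr(\vartheta\in I_r)-(1-\alpha)=\delta^2\big\{E[H]-\delta^2E[H_{ZZ}]+o(1)\big\}+O(G^{-r}).$$

**Step 4: the sign.** Since $H-H_0\in\mathcal S^{6/20}$, Step 1 gives $E[H_{ZZ}]=O(1)$. The central limit theorem gives $E[H]=\bar V^{-1}\int h(x/\rho)\phi(x)\,dx+o(1)$. By (A.6) and continuity in $\rho$, there is $\delta_0>0$ such that the expression in braces lies between two positive constants for $\delta\le\delta_0$ and large $G$.

For $\delta>\delta_0$, coverage is $2\Phi(\rho z)-1+o(1)$, which exceeds $1-\alpha$ by a positive constant. Since $\delta\le K$, the stated bounds hold in this case too. ∎

### A.5 Proof of Theorem 4

**Parts (i) and (ii).** Take $c_0=0$. Let $f_0$ and $f_1$ be mean-zero densities, each a finite location mixture of normals. Let $f_p=(1-p)f_0+pf_1$ have variance $\sigma_p^2$. Set $i=1$ in part (i) and $i=2$ in part (ii), and let $\eta=uG^{-i/2}$ for a constant $u$.

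For $s\in\{0,1\}^G$ with average $\bar s$, let $\pi_s(\tau)$ be the rejection probability when

$$Y_g=\eta(s_g-\bar s)+\tau/\sqrt G+\varepsilon_g,\qquad \varepsilon_g\sim f_{s_g}.$$

The argument for (A.1) bounds the first three derivatives of $\pi_s$, uniformly over all tests.

At $\tau=0$ the null holds, so $\pi_s(0)\le\alpha+\Delta_G$. Now draw the $s_g$ i.i.d. Bernoulli($p$), and put $\tau_s=\eta\sqrt G(\bar s-p)$. The outcomes become $\eta(s_g-p)+\varepsilon_g$, which are i.i.d. with mean zero. This model is correctly specified, so $E_p[\pi_s(\tau_s)]\ge\alpha-\Delta_G$.

Let $C_G(p)=E_p[\pi_s'(0)]$. Differentiating the Bernoulli weights gives $E_p[G(\bar s-p)\pi_s'(0)]=p(1-p)C_G'(p)$. Taylor's theorem then yields

$$-2\Delta_G\le\eta G^{-1/2}p(1-p)C_G'(p)+\tfrac12E_p[\tau_s^2\pi_s''(0)]+O(|\eta|^3).\tag{A.8}$$

We next replace $\psi$ by the indicator test that it is assumed to approximate. For $f\in\{f_0,f_1\}$, $\varepsilon\sim f$ and $|a|\le1$, we have $E[(f(\varepsilon-a)/f(\varepsilon))^j]\le1+C_ja^2$. Since $G\eta^2$ is bounded, the likelihood ratio of the model with $\tau=0$ to the model with $\tau=\eta=0$ has bounded moments. The score for $\tau$ also has bounded moments. By Hölder's inequality, the replacement changes $\pi_s'(0)$ by $o(G^{-(i-1)/2})$ and $\pi_s''(0)$ by $o(1)$, uniformly in $s$.

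Lemma A.2(a) expands the power of the indicator test, with remainder $O(G^{-1})$. Third derivatives are bounded, so central differences at $\tau=\pm G^{-1/3}$ recover its slope up to $O(G^{-2/3})$ and its second derivative up to $o(1)$. Uniformly in $s$,

$$G^{(i-1)/2}\pi_s'(0)=C(\bar s)+o(1),\qquad \pi_s''(0)=L(\bar s)+o(1),$$

where

$$\begin{aligned}&\text{in (i):}&C(p)&=\phi(z_1)/\sigma_p,&L(p)&=z_1\phi(z_1)/\sigma_p^2;\\&\text{in (ii):}&C(p)&=2z\phi(z)\{\zeta(f_p)-z^2\gamma(f_p)/3\}/\sigma_p,\quad&L(p)&=2z\phi(z)/\sigma_p^2.\end{aligned}$$

Multiply (A.8) by $G^i/(p(1-p))$ and average over a short interval of values of $p$. This turns $C_G'$ into a difference quotient. Let $G\to\infty$, shrink the interval, and optimize over $u$. The result is

$$\liminf_G\,G^i\Delta_G\ge\frac{p(1-p)\,C'(p)^2}{4L(p)}\qquad\text{for every }p\in(0,1).\tag{A.9}$$

For (i), take $p=1/2$ and normal densities with variances $1\pm\sqrt{\theta-1}$.

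For (ii), finite normal mixtures approximate any finite list of moments. We can therefore choose $f_0$ with $C(0)\ne0$. Let $f_1$ be $f_0$ rescaled by two. Scale invariance gives $C(1)=C(0)/2$, so $C'(p)\ne0$ for some $p\in(0,1)$. For $\zeta=\nu\tilde\gamma$, instead take $p=1/2$ and densities with unit variance and skewness $\pm\gamma_0$. Then (A.9) is the stated bound.

**Part (iii).** Theorem 3 gives $\Delta_G=O(G^{-r})$. To find the centering, we carry out the first step of the recursion.

With $x_g=e_g/\sqrt G$, we have $\xi_g=x_g+Z/G$. For $A=\{g,h\}$,

$$Z^A=Z-\frac{G}{G-2}(x_g+x_h),\qquad V^A=V-x_g^2-x_h^2-\frac{(x_g+x_h)^2}{G-2}.$$

Put $\mu=\sum_gx_g^3=\tilde\gamma V^{3/2}/\sqrt G$. Up to terms $G^{-1}\mathsf p$, the sums $\sum_g\xi_gx_g^j$ for $j=0,1,2,3$ are $Z,V,\mu,0$. The sums $\sum_g\xi_g^2x_g^j$ for $j=0,1,2$ are $V,\mu,0$. Keeping the terms of order $G^{-3/2}$ in (A.3), we find that the first remainder in (A.7) can be taken, modulo $\mathcal S^{4/5}$, to be

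$$R=-2\mu\big\{\mathcal L(\tfrac12\partial_Z^2-\partial_V)H_0+\partial_ZH_0\big\}=-\frac{2\tilde\gamma}{\sqrt G}\Big\{(x-\partial_x)\big(\tfrac12h_G''+\tfrac12xh_G'+h_G\big)+h_G'\Big\},$$

where $x=Z/\sqrt V$. This function is odd in $x$. Integration by parts gives

$$\begin{aligned}\int xR\phi&=-\frac{2\tilde\gamma}{\sqrt G}\int(2x^2-1)h_G\phi=-\frac{\tilde\gamma}{3\sqrt G}\int(x^4-3x^2)R_0\phi\\&=-\frac{2\tilde\gamma z^3\phi(z)}{3\sqrt G}+O(G^{-1}).\end{aligned}$$

The $2\times2$ system therefore gives $u_\pm=\mp z^2\tilde\gamma/(3\sqrt G)+O(G^{-4/5})$. All later adjustments lie in $\mathcal S^{3/5}$. On an overwhelming event,

$$c_\pm=z\mp\frac{z^2\tilde\gamma}{3\sqrt G}+O(G^{-3/5}).$$

By the density bound in Lemma A.1, the test differs from $1\{|t+z^2\tilde\gamma/(3\sqrt G)|>z\}$ with probability $O(G^{-3/5})$. ∎
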